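\documentclass{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\mg}{mg}
\DeclareMathOperator{\sgn}{sgn}

\title{Closeness Centrality and the Worst-Case Rank\\ of a Condorcet Winner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let every node of a connected graph vote for the closer of two nodes. Skibski showed that no centrality based on a node's list of distances always ranks the Condorcet winner first. We determine the best guarantee that such a centrality can offer on large graphs. For every distance-based centrality and every sufficiently large $n$, we construct an $n$-node graph of diameter at most five in which at most three nodes are strictly less central than the Condorcet winner. Neither monotonicity nor regularity is assumed. The bound is optimal, since for $n\ge 4$ Closeness centrality always ranks at least three nodes strictly below the winner. Among additive distance-based centralities, only those with the ranking of Closeness always keep the Condorcet winner out of the last place, and only those always keep the Condorcet loser out of the first place.
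\end{abstract}

\section{Introduction}

\emph{Closeness centrality} \citep{Bavelas} orders the nodes of a network by their total distance to the other nodes. It belongs to the large class of \emph{distance-based} centralities, which evaluate a node using only the number of nodes at each distance from it. Degree, Harmonic and Decay centralities are other members of this class.

\citet{Skibski} compared these measures through an election in which every node is a candidate and every node votes for closer candidates. He proved that Closeness and Random-Walk Closeness rank the Condorcet winner first in every tree. In general graphs, Closeness agrees with the majority on adjacent nodes, and this characterizes its ranking among distance-based centralities that satisfy a regularity condition. He also gave two 12-node graphs such that every distance-based centrality fails to put the Condorcet winner alone at the top in one of them.

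That example involves only two competing nodes. It leaves open whether some distance-based centrality always places the winner among the top few nodes, or at least in the upper half. We show that none comes close.

Our main result is an exact bound. For all sufficiently large $n$, no distance-based centrality can guarantee that more than \emph{three} of the $n$ nodes are strictly below the Condorcet winner (Theorem~\ref{thm:main}). Closeness does guarantee three (Theorem~\ref{thm:three}), so it is optimal in this class, although it can rank as many as $n-4$ nodes strictly above the winner. Random-Walk Closeness, which has the same ranking on trees, can put the winner strictly last (Proposition~\ref{prop:rw}).

The bound covers arbitrary functions of the list of distances, and such a function may treat two almost equal lists in unrelated ways. We therefore build a family of lists that reproduces itself. Each member is \emph{exactly} the list of the Condorcet winner in a graph in which all but three nodes again have their lists in the family. The main obstacle is that every node added to create a desired distance becomes a candidate. It must lose to the winner, and its own list must belong to the family.

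We then turn to additive centralities, which sum a fixed function of the distance over all other nodes. Here Closeness is the only ranking with any guarantee. Every other additive centrality ranks a Condorcet winner last in some graph, and a Condorcet loser first in some graph (Theorem~\ref{thm:additive}). For this class, this settles the Condorcet loser criterion, whose study was proposed by \citet{Skibski}.

\section{Preliminaries}

All graphs $G=(V,E)$ are finite, simple, undirected and connected, with $n=|V|\ge2$. We write $d(u,v)$ for the distance between $u$ and $v$. The \emph{list of distances} of $v$ is $A(v)=(a_1,\dots,a_k)$, where $a_i$ counts the nodes at distance $i$ from $v$. We pad lists with trailing zeros when convenient. Let $S(v)=\sum_x d(v,x)$. For real vectors, $\|\cdot\|$ is the maximum norm, and minima and inequalities are taken coordinatewise.

The \emph{hitting time} $H(x,y)$ is the expected time that the simple random walk from $x$ needs to reach $y$. We use two standard facts. First, the expected return time to $v$ is $2|E|/\deg(v)$ \citep{Lovasz}. Second, $H(x,y)+H(y,x)=2|E|R(x,y)$, where $R$ is the effective resistance \citep{Chandra}. By Rayleigh monotonicity, $k$ internally disjoint paths of length at most $l$ between $x$ and $y$ give $R(x,y)\le l/k$.

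\subsection{Centrality Measures}

A \emph{centrality measure} $F$ gives a real value $F_v(G)$ to each node $v$ of each graph $G$. It is \emph{distance-based} if $F_v(G)$ is a function of $A(v)$. It is \emph{additive} if
\[ F_v(G)=\sum_{x\ne v}\varphi(d(v,x)) \]
for a fixed function $\varphi:\{1,2,\dots\}\to\mathbb R$. Such measures are also called linear geometric centralities \citep{Boldi}.

\emph{Closeness centrality} is $C_v(G)=1/S(v)$, and it has the same ranking as the additive measure with $\varphi(d)=-d$. \emph{Harmonic} and \emph{Decay centralities} have $\varphi(d)=1/d$ and $\varphi(d)=\delta^d$ with $0<\delta<1$. For \emph{Degree centrality}, $\varphi$ is the indicator of $d=1$. \emph{Random-Walk Closeness} \citep{White} is $RWC_v(G)=1/\sum_{x\neq v}H(x,v)$.

\section{Condorcet in Graphs}

Node $x$ \emph{prefers} $u$ to $v$ if $d(x,u)<d(x,v)$. The \emph{margin} of $u$ over $v$ is
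\[ \mg(u,v)=\sum_{x\in V}\sgn\big(d(x,v)-d(x,u)\big). \]
We call $u$ a \emph{Condorcet winner} if $\mg(u,v)>0$ for all $v\ne u$, and a \emph{Condorcet loser} if $\mg(u,v)<0$ for all $v\ne u$. For adjacent nodes, each difference of distances lies in $\{-1,0,1\}$. Hence \citep[Theorem~10]{Skibski}
\begin{equation}\label{eq:cc}
\mg(u,v)=S(v)-S(u)\qquad\text{for }\{u,v\}\in E.
\end{equation}

\begin{definition} (Condorcet Guarantee)
The \emph{Condorcet guarantee} $\gamma_F(n)$ is the minimum of $|\{v:F_v(G)<F_u(G)\}|$ over all $n$-node graphs $G$ with a Condorcet winner $u$.
\end{definition}

Condorcet consistency asks for $\gamma_F(n)=n-1$. The example of \citet[Theorem~11]{Skibski} shows that $\gamma_F(12)\le10$ for every distance-based $F$. We know of no stronger earlier bound for this class.

The model in which all nodes vote was studied by \citet{Telek}. Related elections have a longer history in location theory. There, \citet{Hansen} showed that the total distance of a Condorcet point is at most three times the optimum, which bounds the value of Closeness but not the rank.

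In classical voting, the Borda count is the only scoring rule that never ranks a Condorcet winner last or a Condorcet loser first \citep{Smith,Fishburn}. Theorem~\ref{thm:additive} is modeled on that result. It needs a separate proof, because our scores depend on distances rather than positions, and the whole profile has to come from one graph.

\section{Closeness among Distance-Based Centralities}

We first establish the guarantee of Closeness.

\begin{theorem}\label{thm:three}
For every $n\ge4$ we have $\gamma_C(n)\ge3$.
\end{theorem}
\begin{proof}
Let $u$ be a Condorcet winner. By \eqref{eq:cc}, its neighbors have strictly smaller Closeness. A leaf loses to its neighbor, so only the case $\deg(u)=2$ remains.

Let $v_1,v_2$ be the neighbors of $u$, and let $X_i$ be the set of nodes that prefer $v_i$ to $u$. These two sets cover $V\setminus\{u\}$, and each has fewer than $n/2$ elements. So they are disjoint and have $(n-1)/2$ elements each. Since $u$ beats $v_i$, every node outside $X_i$ prefers $u$ to $v_i$.

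Suppose that an edge joins $x_1\in X_1$ and $x_2\in X_2$, say with $d(u,x_1)\le d(u,x_2)$. Then $d(v_1,x_2)\le d(v_1,x_1)+1\le d(u,x_2)$, a contradiction. Thus $u$ separates $X_1$ from $X_2$. If we move from $u$ to any $v\in X_i$, then $(n+1)/2$ distances grow by $d(u,v)$, and the other $(n-1)/2$ fall by at most $d(u,v)$. Hence all $n-1\ge3$ other nodes have strictly smaller Closeness than $u$.
\end{proof}

On large graphs this cannot be improved, even if all ties between different lists are broken.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$ and every linear order on lists of distances, there is an $n$-node graph of diameter at most $5$ with a Condorcet winner $u$ in which at least $n-4$ nodes have lists strictly above $A(u)$. Consequently, for every distance-based centrality $F$ and every $n\ge n_0$,
\[ \gamma_F(n)\le 3=\gamma_C(n). \]
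\end{theorem}

We state the key lemma, construct the graph it requires in two steps, and then derive the theorem.

\subsection{A self-reproducing family of lists}

We fix a small absolute constant $\varepsilon>0$, then a large integer $K$, and finally take $n$ large in terms of $K$. Let $\nu=n/40$. We write $x\approx y$ if $|x-y|=O(n/K)$ with an absolute implied constant. Quantities bounded in terms of $K$ alone are denoted by $O_K(1)$. They are negligible compared with $n/K$.

Let $\mathcal L$ be the set of lists $a=(a_1,\dots,a_5)$ with $a_1+\dots+a_5=n-1$ such that:
\begin{itemize}
\item $3\le a_1\le n/K$ and $0\le a_5\le 2n/K$;
\item in the maximum norm, the point $(a_2,a_4)/\nu$ is within $2\varepsilon$ of $(4,6)$ or of $(6,8)$, where the tolerance is raised to $3\varepsilon$ if $a_1=3$.
\end{itemize}

\begin{lemma}\label{lem:key}
For every $a\in\mathcal L$ and $p\in\{4,4+\varepsilon\}$ there is an $n$-node graph of diameter at most $5$ that consists of a node $u$, three \emph{hubs}, $a_1-3$ \emph{shadows} and some \emph{ordinary} nodes, such that:
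\begin{enumerate}
\item[(a)] $u$ is a Condorcet winner and $A(u)=a$;
\item[(b)] the list $b$ of each ordinary node satisfies $4\le b_1\le n/K$, $b_5\le 2n/K$, and either $(b_2,b_4)\approx(p,p+2)\nu$ or $(b_2,b_4)\approx(p+2,p+4)\nu$;
\item[(c)] the list $b$ of each shadow satisfies $b_1=3$, $b_5=a_5$ and $(b_2,b_4)\approx(a_2,a_4)$.
\end{enumerate}
\end{lemma}

The reason for having two kinds of ordinary nodes is the identity
\[ \sum_v\mg(u,v)=\sum_x\sum_v\sgn\big(d(x,v)-d(x,u)\big). \]
The inner sum depends only on $A(x)$ and $d(x,u)$, and the total would vanish if every $x$ had the list of $u$. We obtain large positive margins by letting the list of a node depend on its distance from $u$.

Fix $a$ and $p$ as in the lemma, and put
\[ w_2=\frac{a_2}{2\nu},\quad w_4=\frac{a_4}{2\nu},\quad w_3=20-w_2-w_4,\qquad p_2=p_3=p,\quad p_4=p+2. \]
The graph will have two sides, each with about $w_t\nu$ nodes at distance $t$ from $u$. Two symmetric matrices $M$ and $N$, indexed by $\{2,3,4\}$, will prescribe how many pairs of these nodes are at distance $2$ and $4$, respectively. Set
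\[ M_{22}=w_2^2,\quad M_{24}=1,\quad M_{44}=w_4^2,\qquad N_{22}=N_{44}=0,\quad N_{24}=w_2w_4. \]
The other entries are determined by the row sums
\begin{equation}\label{eq:rows}
\sum_{t'}M_{tt'}=w_tp_t,\qquad \sum_{t'}N_{tt'}=w_t(p_t+2).
\end{equation}
Let $\mu_t=(M_{t4}-N_{t2})/w_t$. For $\varepsilon=0$ there are just two cases:
\[
\begin{array}{c|c|c|c}
(w_2,w_3,w_4)&M&N&(\mu_2,\mu_3,\mu_4)\\ \hline
(2,15,3)&
\begin{pmatrix}4&3&1\\3&49&8\\1&8&9\end{pmatrix}&
\begin{pmatrix}0&6&6\\6&66&18\\6&18&0\end{pmatrix}&
(\frac12,\frac2{15},1)\\ \hline
(3,13,4)&
\begin{pmatrix}9&2&1\\2&43&7\\1&7&16\end{pmatrix}&
\begin{pmatrix}0&6&12\\6&52&20\\12&20&0\end{pmatrix}&
(\frac13,\frac1{13},1)
\end{array}
\]
In both cases, every entry that is not equal to $0$ or $w_tw_{t'}$ by definition lies strictly between these values. By continuity, we can fix $\varepsilon$ so small that, for all $a$ and $p$,
\begin{gather}
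0\le M_{tt'},N_{tt'}\le w_tw_{t'},\label{eq:dens}\\
0<p+2-w_4<w_3-(p+4),\label{eq:room}\\
\min\{\mu_2,\mu_3,\mu_4,w_4\}+2-2(w_4-w_2)\ge 1/20.\label{eq:gap}
\end{gather}

\subsection{The skeleton}

We describe a node by the vector of its intended distances to $7K$ classes of nodes. This use of the maximum norm is the classical idea behind the Fr\'echet embedding and injective hulls \citep{Isbell}. We need enough vectors to realize these distances, while keeping each of them almost equal to a vector that we control.

The set of \emph{coordinates} is
\[ \Omega=\{(t,s,i): t\in\{2,3,4\},\ s\in\{1,2\},\ 0\le i<K\}\cup\{(5,1,i):0\le i<K\}. \]
Coordinate $j=(t,s,i)$ has \emph{level} $\ell(j)=t$ and \emph{side} $s$. It is \emph{main} if $t\le4$.

\paragraph{Anchors.} For $s\in\{1,2\}$ define the \emph{anchor} of side $s$ by
\[
\pi_s(t,s',i)=\begin{cases}
2&\text{if $s'=s$ and $t=4$},\\
2&\text{if $s'=s$, $t=3$ and $w_3i/K<p+2-w_4$},\\
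4&\text{if $s'\ne s$, $t=3$ and $w_3i/K\ge w_3-(p+4)$},\\
3&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:room} we have $\|\pi_1-\pi_2\|\le1$.

\paragraph{Rows.} For distinct main coordinates $j=(t,s,i)$ and $k=(t',s',i')$, let $\theta=((i+i')\bmod K)/K$ and
\[
r(j,k)=\begin{cases}
2&\text{if $s=s'$ and $\theta w_tw_{t'}<M_{tt'}$},\\
4&\text{if $s\ne s'$ and $\theta w_tw_{t'}<N_{tt'}$},\\
3&\text{otherwise.}
\end{cases}
\]
If $\ell(j)=5$ and $k\neq j$, let $r(j,k)=r(k,j)=\pi_1(k)$. Finally, let $r(j,j)=0$. The function $r$ is symmetric. The vector $r_j=r(j,\cdot)$ is a \emph{row}, and it inherits the level and side of $j$.

\paragraph{Gates.} The \emph{gate} $g_{s,i}$ of side $s$ is the row of $(2,s,i)$ with two changes: its value at $(2,s,i)$ is $2$, and its value at $(3,s,i)$ is $1$.

All these vectors share the following property.
\begin{itemize}
\item[($*$)] An anchor, row or gate of side $s$ has values in $\{2,3\}$ on side $s$ and in $\{3,4\}$ on the other side. The only exceptions are the single $0$ of a row and the single $1$ of a gate, which occur on side $s$.
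\end{itemize}

\paragraph{Connectors.} A vector $f:\Omega\to\{1,2,3,4\}$ is a \emph{connector} of side $s$ if:
\begin{enumerate}
\item[(C1)] $f\le\pi_s$;
\item[(C2)] for each $t\in\{1,2,3\}$, at most $t+1$ coordinates $k$ satisfy both $f(k)\le t$ and $f(k)<\pi_s(k)$;
\item[(C3)] if $f(k)=1$, then $k$ is on side $s$ and $\|f-r_k\|\le1$.
\end{enumerate}
In particular, $\pi_s$ is a connector, and each connector differs from an anchor in at most four coordinates.

The \emph{skeleton} is the graph on all rows, gates and connectors in which $f$ and $g$ are adjacent if $\|f-g\|=1$. It has $O_K(1)$ vertices. We call gates and connectors \emph{light}.

We will use the following observation twice. Let $f$ be a row or gate of side $s$, or a connector of either side. Then $f\le\pi_s+1$, and for $t\in\{1,2,3\}$,
\begin{equation}\label{eq:few}
\big|\{k: f(k)+1\le t,\ f(k)+1<\pi_s(k)\}\big|\le
\begin{cases}1&\text{for a row or gate,}\\ t&\text{for a connector.}\end{cases}
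\end{equation}
For rows and gates, both claims follow from ($*$). For a connector of side $s'$, we have $f\le\pi_{s'}\le\pi_s+1$. Moreover, each counted coordinate satisfies $f(k)\le t-1$ and $f(k)<\pi_{s'}(k)$. There is no such coordinate if $t=1$, and otherwise (C2) applies with $t-1$.

\begin{lemma}\label{lem:descent}
Let $f$ be a vertex of the skeleton and $j\in\Omega$. If $f(j)=1$, then $f$ is adjacent to $r_j$. If $f(j)\ge2$, then $f$ is adjacent to a connector $f'$ with $f'(j)=f(j)-1$.
\end{lemma}
\begin{proof}
The first claim follows from ($*$) for gates and from (C3) for connectors.

Assume $f(j)\ge2$. Let $s$ be the side of $f$ if $f$ is a row or gate, and the side of $j$ if $f$ is a connector. Define
\[ f'(j)=f(j)-1,\qquad f'(k)=\min\{\pi_s(k),f(k)+1\}\quad\text{for }k\ne j. \]
From $f\le\pi_s+1$ we get (C1) and $\|f-f'\|=1$. Condition (C2) follows from \eqref{eq:few}, since $j$ adds at most one coordinate to the count.

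For (C3), suppose that $f'(k)=1$. If $k\ne j$, then $f(k)=0$, so $f=r_k$ and (C3) holds. Otherwise $k=j$ and $f(j)=2$. Then $j$ is on side $s$, either by ($*$) or by the choice of $s$. It remains to compare $f'$ with $r_j$ at each coordinate $l\ne j$. By ($*$) we have $|\pi_s(l)-r_j(l)|\le1$, so it suffices to prove
\[ r(j,l)\le f(l)+2. \]
This is clear if $f(l)\ge2$. If $f(l)\le1$, then $\|f-r_l\|\le f(l)$, and hence $r(j,l)=r_l(j)\le f(j)+f(l)=2+f(l)$.
\end{proof}

\begin{lemma}\label{lem:light}
Let $f$ be a light vector of side $s$, and let $g$ be the anchor or a gate of side $s$. Then $f$ and $g$ are joined by a path of light vectors of length at most $2$. Any two light vectors are joined by such a path of length at most $5$.
\end{lemma}
\begin{proof}
Both $f$ and $g$ have values in $\{1,2,3\}$ on side $s$ and in $\{2,3,4\}$ on the other side, so $\|f-g\|\le2$. Also $f,g\le\pi_s+1$. Thus $e=\min\{\pi_s,f+1,g+1\}$ is within $1$ of both vectors. It satisfies (C1), and (C3) is vacuous because $e\ge2$. By \eqref{eq:few}, $f$ contributes at most $t$ coordinates to the count in (C2), and $g$ contributes at most one. So $e$ is a connector. For the last claim, pass through the anchors and use $\|\pi_1-\pi_2\|\le1$.
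\end{proof}

\subsection{The graph}

Replace each light vector by an independent set of $100$ \emph{light nodes}. Replace each row $r_j$ by an independent set $V_j$ of \emph{heavy nodes}, called a \emph{class}, whose size is chosen below. Join two of these nodes if their vectors are adjacent in the skeleton. These are the ordinary nodes. A node with vector $f$ is adjacent to the nodes of $V_j$ exactly when $f(j)=1$. In particular, no two heavy nodes are adjacent.

Add a node $u$ adjacent to three hubs $h_1,h_2,h_3$. Hubs $h_1$ and $h_3$ belong to side $1$, and $h_2$ belongs to side $2$. Join each hub to all gate nodes and all heavy nodes of level $2$ on its side, with one exception. Choose disjoint sets $Y_1,Y_3$ of $y=\lceil3n/K\rceil$ heavy nodes each, of level $2$ and side $1$, and omit the edges between $h_1$ and $Y_3$ and between $h_3$ and $Y_1$. Finally, add $a_1-3$ shadows, each adjacent to $u$, $h_1$ and $h_2$.

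We give labels in $\mathbb Z^\Omega$ to all nodes. An ordinary node is labeled by its vector. Node $u$ and the shadows are labeled by $\ell$. The label of a hub is $\ell(j)-1$ at main coordinates of its side, $\ell(j)+1$ at main coordinates of the other side, and $4$ at level $5$.

\begin{lemma}\label{lem:dist}
The distance from a node $v$ to a node $x\in V_j\setminus\{v\}$ is the label of $v$ at $j$, with the following exceptions:
\begin{itemize}
\item two nodes of the same class are at distance $2$;
\item $h_3$ is at distance $3$ from $Y_1$, and $h_1$ and the shadows are at distance $3$ from $Y_3$.
\end{itemize}
Every light node is at distance $2$, $3$ or $4$ from $u$ and from each shadow. The diameter is at most $5$.
\end{lemma}
\begin{proof}
We claim that the labels of adjacent nodes differ by at most $1$ in every coordinate. Only the edges between a hub and an ordinary node need checking. By the values of $M_{22}$, $N_{22}$ and $N_{24}$, their labels are:
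\[
\begin{array}{l|ccc|ccc|c}
&\multicolumn{3}{c|}{\text{side of the hub}}&\multicolumn{3}{c|}{\text{other side}}&\\
\text{level}&2&3&4&2&3&4&5\\ \hline
\text{hub}&1&2&3&3&4&5&4\\
\text{neighbor}&\{0,2\}&\{1,2,3\}&\{2,3\}&3&\{3,4\}&4&3
\end{array}
\]
The claim follows. Since the nodes of $V_j$ have label $0$ at $j$, labels are lower bounds on distances.

For an ordinary node outside $V_j$, repeated use of Lemma~\ref{lem:descent} gives a path of the required length. Two nodes with the same vector have a common light neighbor by the same lemma.

A hub of side $s$ reaches class $(3,s,i)$ in two steps through $g_{s,i}$. It reaches class $(4,s,i)$ in three steps through $g_{s,i'}$ with $i+i'\equiv0\pmod K$, because $M_{24}>0$. It reaches level $5$ in four steps through any gate of its side. Each heavy node of level $2$ is adjacent to a hub of its side. Prefixing these paths with one edge gives the required paths from $u$ and from the shadows. Going through $u$ then gives the paths from a hub to the other side.

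The pairs in the second exception are joined through $u$ in three steps. They have no common neighbor, since the neighbors of a node of $Y_i$ are $h_i$ and some connector nodes.

Finally, by Lemma~\ref{lem:light}, each light node is within $3$ of $h_1$ or $h_2$. Hence it is within $4$ of $u$ and of the shadows, none of which is adjacent to it, and within $5$ of all hubs. The same lemma puts any two light nodes within $5$ of each other.
\end{proof}

We now choose the sizes of the classes. First spread $a_5$ nodes as evenly as possible over the classes of level $5$, some of which may be empty. All main classes will be nonempty. The distance from $u$ to a light node is $2$ plus its distance, among ordinary nodes, to the set of gate nodes and heavy nodes of level $2$. So it does not depend on the sizes of the main classes. Let $c_t=O_K(1)$ be the number of light nodes at distance $t$ from $u$.

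For $t\in\{2,3,4\}$, put $a_t-c_t$ heavy nodes on level $t$. Up to rounding, split them equally between the sides, except that on level $2$ side $1$ receives $y$ more nodes than side $2$. Within each level and side, spread the nodes as evenly as possible over the $K$ classes.

By Lemma~\ref{lem:dist}, we have $A(u)=a$ exactly, and so the graph has $n$ nodes. Each side has $\approx w_t\nu$ heavy nodes of level $t\le4$, and only $O(n/K)$ nodes lie outside the main classes. Since $w_t\le15+3\varepsilon$, every class has at most $0.4\,n/K$ nodes.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The bound on the diameter and part (c) follow from Lemma~\ref{lem:dist}.

For (b), let $v$ be an ordinary node with list $b$. It has at least $100$ neighbors by Lemma~\ref{lem:descent}. Apart from $O_K(1)$ light nodes and hubs, its neighbors lie in at most two classes, so $b_1\le n/K$. All heavy nodes are within $4$ of $v$, so $b_5\le a_1+O_K(1)\le2n/K$.

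Let $m_{t,d}$ be the number of nodes at distance $t$ from $u$ and $d$ from $v$. Suppose first that $v$ is a heavy node of level $t\le4$. As we run through the $K$ classes of a given level and side, $\theta$ takes each of the values $0,1/K,\dots,(K-1)/K$ once. By \eqref{eq:dens} and Lemma~\ref{lem:dist}, for $t'\in\{2,3,4\}$,
\[ m_{t',2}\approx\nu M_{tt'}/w_t,\qquad m_{t',4}\approx\nu N_{tt'}/w_t. \]
Together with \eqref{eq:rows}, this gives
\begin{equation}\label{eq:heavy}
(b_2,b_4)\approx(p_t,p_t+2)\nu,\qquad m_{4,2}-m_{2,4}\approx\mu_t\nu.
\end{equation}
A gate differs from a row of level $2$ in two coordinates, so gate nodes satisfy \eqref{eq:heavy} with $t=2$. Connectors and rows of level $5$ differ from an anchor in at most four coordinates. For their nodes, the definition of the anchors gives
\begin{equation}\label{eq:conn}
(b_2,b_4)\approx(p+2,p+4)\nu,\qquad m_{4,2}-m_{2,4}\approx w_4\nu.
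\end{equation}
This proves (b). For (a), it remains to show that $u$ beats each of the three kinds of rivals.

\emph{Ordinary nodes.} All but $O(n/K)$ nodes are at distance $2$, $3$ or $4$ from both $u$ and an ordinary node $v$. For $t,d\in\{2,3,4\}$, the difference $\sgn(d-t)-(d-t)$ is $1$ if $(t,d)=(4,2)$, is $-1$ if $(t,d)=(2,4)$, and is $0$ otherwise. Therefore
\[ \mg(u,v)\approx(b_4-b_2)-(a_4-a_2)+m_{4,2}-m_{2,4}. \]
Here $b_4-b_2\approx2\nu$ and $a_4-a_2=2\nu(w_4-w_2)$. By \eqref{eq:gap}, \eqref{eq:heavy} and \eqref{eq:conn}, the margin is at least $\nu/20-O(n/K)>0$.

\emph{Hubs.} Let $n_s$ be the number of nodes in the main classes of side $s$, so that $n_1=n_2+y+O(1)$. By Lemma~\ref{lem:dist}, these nodes contribute $n_1-n_2$ to $\mg(u,h_2)$. They contribute $(n_2+y)-(n_1-y)$ to each of $\mg(u,h_1)$ and $\mg(u,h_3)$. Both expressions equal $y+O(1)$. Shadows are adjacent to $u$, so they never prefer a hub. Hence each of the three margins is at least $y-a_5-O_K(1)\ge n/K-O_K(1)>0$.

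\emph{Shadows.} Each neighbor of a shadow $v$ is either $u$ or a neighbor of $u$. So only $v$ itself prefers $v$ to $u$, while both $u$ and $h_3$ prefer $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a$ be the lowest element of the finite nonempty set $\mathcal L$ in the given order. The four points $(p,p+2)$ and $(p+2,p+4)$, for $p\in\{4,4+\varepsilon\}$, are pairwise at least $\varepsilon$ apart. So we can choose $p$ such that both of its points are at least $\varepsilon/2$ away from $(a_2,a_4)/\nu$. Take the graph from Lemma~\ref{lem:key}.

Since $K$ is large in terms of $\varepsilon$, part (b) shows that the list of every ordinary node belongs to $\mathcal L\setminus\{a\}$. Shadows exist only if $a_1>3$, in which case $a$ meets the tolerance $2\varepsilon$. By (c), their lists have first entry $3$ and meet the tolerance $3\varepsilon$, so they also belong to $\mathcal L\setminus\{a\}$. Thus the $n-4$ nodes other than $u$ and the hubs have lists strictly above $A(u)=a$.

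Given a distance-based centrality $F$, order the lists by their values under $F$ and break ties arbitrarily. In the resulting graph only the hubs can be strictly less central than $u$, so $\gamma_F(n)\le3$. Theorem~\ref{thm:three} gives equality for Closeness.
\end{proof}

The construction also gives an extremal graph for Closeness in which no node is tied with the winner. The same graph separates Closeness from its random-walk version.

\begin{proposition}\label{prop:rw}
For every sufficiently large $n$ there is an $n$-node graph with a Condorcet winner $u$ such that $C_v(G)>C_u(G)$ for exactly $n-4$ nodes $v$, and $RWC_v(G)>RWC_u(G)$ for all $v\neq u$.
\end{proposition}
\begin{proof}
Use the construction with $p=4$, $a_1=3$, $a_2=\lfloor4\nu\rfloor$, $a_4=\lfloor(6+\varepsilon)\nu\rfloor$ and $a_5=0$. There are no shadows. We have $S(u)\approx3n+(2+\varepsilon)\nu$, while $S(v)\approx3n+2\nu$ for each of the $n-4$ ordinary nodes. The hubs are below $u$ by \eqref{eq:cc}.

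Every node other than $u$ is adjacent to all $100$ copies of some light vector. By Lemma~\ref{lem:light}, any two distinct nodes $x,v\ne u$ are therefore joined by $98$ internally disjoint paths of length at most $7$. Hence $H(x,v)\le2|E|\cdot7/98=|E|/7$, and also $H(u,v)\le1+|E|/7$.

The expected return time to $u$ is $2|E|/3$, so some hub $h$ has $H(h,u)\ge2|E|/3-1$. For every $x\ne u$ we obtain
\[ H(x,u)\ge H(h,u)-H(h,x)\ge 2|E|/3-1-|E|/7>1+|E|/7. \]
Thus $u$ has the strictly largest sum of incoming hitting times.
\end{proof}

\section{Closeness among Additive Centralities}

A guarantee of three nodes is small, but it already distinguishes Closeness from all other additive rankings. In the next theorem, $\varphi$ need not be monotone.

\begin{theorem}\label{thm:additive}
For an additive centrality $F$ with function $\varphi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\varphi(d)=\alpha-\beta d$ with $\beta>0$, so that $F$ has the ranking of Closeness;
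\item[(b)] in no graph does a Condorcet winner attain the minimum of $F$;
\item[(c)] in no graph does a Condorcet loser attain the maximum of $F$.
\end{enumerate}
If $\varphi$ is not affine, then there are arbitrarily large graphs in which a Condorcet winner is strictly last, and arbitrarily large graphs in which a Condorcet loser is strictly first.
\end{theorem}
\begin{proof}
Under (a), equation~\eqref{eq:cc} puts a winner strictly above its neighbors and a loser strictly below them. This gives (b) and (c).

Suppose that $\varphi(d)=\alpha-\beta d$ with $\beta\le0$, and take a triangle with one pendant node. The node of degree three is a Condorcet winner and minimizes $F$. The pendant node is a Condorcet loser and maximizes $F$. So both (b) and (c) fail.

Now suppose that $\varphi$ is not affine, and fix $t\ge1$ with
\[ \Delta=\varphi(t)-2\varphi(t+1)+\varphi(t+2)\ne0. \]
Given a base graph $B$ and a set $D$ of its nodes, form the Cartesian product of $B$ with $t-1$ copies of the complete graph $K_m$ on $\{1,\dots,m\}$. Add a node $u$ adjacent to $D\times\{(1,\dots,1)\}$. We let $m\to\infty$, and all estimates below are uniform in the rival $v\ne u$.

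Fix $v=(x,\xi)$. For all but $o(n)$ nodes $z=(x',\xi')$, the tuple $\xi'$ differs in every position from both $\xi$ and $(1,\dots,1)$. For these nodes,
\begin{equation}\label{eq:product}
\begin{aligned}
d(u,z)&=d_B(D,x')+t,\\
d(v,z)&=\min\{d_B(x,x')+t-1,\ d(v,u)+d(u,z)\}.
\end{aligned}
\end{equation}
We use two base graphs, each with a parameter $\rho$.

\emph{The grid.} Let $B$ be the Cartesian product of two copies of $K_m$. Let $D=I\times I$, where $|I|=\lfloor\rho m\rfloor$ and $0<\rho<1$. By \eqref{eq:product}, almost all nodes are at distance $t+1$ from $v$. The proportions of nodes at distances $t$, $t+1$ and $t+2$ from $u$ tend to $\rho^2$, $2\rho(1-\rho)$ and $(1-\rho)^2$. Hence
\[ \frac{\mg(u,v)}n=2\rho-1+o(1),\qquad \frac{F_u-F_v}n=\frac\Delta4+O\big(|\rho-\tfrac12|\big)+o(1). \]

\emph{The ring.} Let $4\mid m$ and $1/7<\rho<1/5$. Let $B$ have node set $\mathbb Z_m$, with two nodes adjacent if their circular distance is at most $\rho m$. Let $D$ consist of four equally spaced nodes. This set is dominating, so almost all nodes are at distance $t+1$ from $u$.

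For these nodes, a path from $v$ through $u$ has length at least $t+2$. By \eqref{eq:product}, the proportions of nodes at distances $t$ and $t+1$ from $v$ both tend to $2\rho$. Almost all of the rest are at distance $t+2$ or $t+3$, and the proportion at $t+3$ is at most $|1-6\rho|+o(1)$. Hence
\[ \frac{\mg(u,v)}n=1-6\rho+o(1),\qquad \frac{F_u-F_v}n=-\frac\Delta3+O\big(|\rho-\tfrac16|\big)+o(1). \]

In both families the diameter is bounded in terms of $t$, so the discarded nodes change the values of $F$ by only $o(n)$. Take $\rho$ close to the critical value, which is $1/2$ for the grid and $1/6$ for the ring, and then take $m$ large. As $\Delta\ne0$, node $u$ is strictly last in one family and strictly first in the other. In each family, choosing $\rho$ on one side of the critical value makes $u$ a Condorcet winner, and choosing it on the other side makes $u$ a Condorcet loser. This gives both required examples.
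\end{proof}

In particular, each of Degree, Harmonic and Decay centralities, the last for every $\delta\in(0,1)$, ranks a Condorcet winner strictly last in some graphs and a Condorcet loser strictly first in others.

\section{Conclusions}

On large graphs, a centrality computed from a node's list of distances can guarantee to place the Condorcet winner strictly above three nodes and no more. Closeness attains this bound. Among additive centralities, it is the only ranking that always keeps the winner out of the last place.

Several questions remain. Our threshold $n_0$ is very large, and we do not know the best guarantee for small graphs. Our graphs have diameter at most five. In graphs of diameter two, $\mg(u,v)=\deg(u)-\deg(v)=S(v)-S(u)$, so Closeness ranks the winner first. This leaves diameters three and four open. One can also ask the dual of Theorem~\ref{thm:main}: how many nodes can a distance-based centrality guarantee to rank strictly above a Condorcet loser?

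\end{document}
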